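# Self-averaging of Vickrey revenue in random combinatorial auctions with continuous prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the auctioneer's income obeys a law of large numbers when the winners of a combinatorial auction are charged by the Vickrey rule. We consider sparse Poisson random auctions whose prices have positive, continuous, bounded densities and satisfy a moment bound. The answer is yes exactly when the replica symmetric cavity solution is linearly stable or marginal. The same condition is necessary and sufficient for that solution to give the true optimal value. When it fails, the optimal value still self-averages, but the Vickrey revenue fluctuates on the scale of the whole market. With probability bounded away from zero, a single extra bid then lowers it by an extensive amount. For exponential prices the phase boundary is explicit.

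---

An auction needs a rule for choosing the winners and a rule for charging them. If winners pay what they offer, they have reason to understate their values. The Vickrey rule removes this incentive by charging each winner the lowest offer with which he would still have won. When bids are placed on bundles of items, the resulting revenue can behave badly, and it can even fall when a bidder joins [1,2]. It is natural to hope that such accidents average out in a large market.

Galla *et al.* [3] analysed large random combinatorial auctions (CA) with the cavity method, and found a replica symmetric (RS) phase and a glassy phase. Their revenue is the sum of the accepted offers. They also observed that the local field of a bidder is his offer minus the amount he needs in order to win. That amount is his Vickrey payment, which suggests asking whether the sum of these amounts is predictable. In this Letter we answer this question for continuously distributed prices. The answer requires finding exactly where the RS solution is correct.

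The closest rigorous work is that of Gamarnik, Nowicki and Swirszcz [4]. They proved RS formulas for weighted independent sets and matchings under a sufficient condition, namely that the twice iterated cavity map has a unique fixed point. Ordinary matchings have since been treated in greater generality [5,6], and random set packing has been studied by cavity and leaf removal methods [7]. Interpolation bounds [8–10], and recently Mézard–Parisi formulas [11], are available for other diluted models. Janson and Sorkin [12] obtained means and variances of Vickrey costs for matroids. The link between self-averaging and replica symmetry is classical for the overlap of the Sherrington–Kirkpatrick model [13]. Here we give a condition that is both necessary and sufficient, with no assumption of correlation decay.

An instance $G$ is a finite family of bids $(A_i,\nu_i)$, where $A_i$ is a set of items and $\nu_i$ is a price. Let $R(G)$ be the largest total price of a family of pairwise disjoint bids. Write $G-i$ for the instance without bid $i$, and $G\setminus A$ for the instance without the bids that meet $A$. The *cost* of withholding $A$ is
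$$c_G(A)=R(G)-R(G\setminus A).$$
Bid $i$ wins if its field $H_i=\nu_i-c_{G-i}(A_i)$ is positive, and it then pays $c_{G-i}(A_i)$. The Vickrey revenue is therefore
$$V(G)=\sum_{i\ \mathrm{wins}}c_{G-i}(A_i)=R(G)-\sum_{i\in G}\,[R(G)-R(G-i)].\tag{1}$$

**The Model —** Fix $\alpha,z>0$, put $\lambda=z/\alpha$, and let the number $M$ of items tend to infinity. The number of bids is Poisson with mean $N=M/\alpha$. Bids are independent, and each contains each item independently with probability $z/M$. An empty bid has price $0$. A bid on $\ell\ge1$ items has a price with density $p_\ell$. We assume throughout:

**(P)** Each $p_\ell$ is continuous and strictly positive on $(0,\infty)$. For some constant $C$ and all $\ell$, we have $p_\ell\le C$ and $\int\nu^2p_\ell(\nu)\,d\nu\le C^\ell$.

The optimal allocation is then almost surely unique, apart from empty bids. Ref. [3] has exactly $N$ bidders, so its number of non-empty bids is binomial, with the same mean as here and a variance of the same order. The two ensembles of non-empty bids are mutually contiguous, and the theorem below holds for both.

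Let $\omega$ denote an independent extra bid. We use the Mecke formula and the Poincaré inequality [14],
$$\mathbb E\sum_{i\in G}f(i,G-i)=N\,\mathbb Ef(\omega,G),\qquad \operatorname{Var}f(G)\le N\,\mathbb E[f(G+\omega)-f(G)]^2.$$
The latter gives $\operatorname{Var}R=O(M)$ for all parameters. The variables $V/M$ and $c_G(A)$, for fixed $A$, are bounded in $L^2$. We also need two elementary facts.

**(F1)** The laws of $G+\omega$ and $G$ differ by $o(1)$ in total variation.

**(F2)** For fixed $B$, the instance $G\setminus B$ is distributed as $G$ conditioned on no bid meeting $B$. This event has probability $e^{-\lambda|B|}+o(1)$, so whatever holds with high probability for $G$ does so for $G\setminus B$. Moreover, any function invariant under relabelling of items has the same law under both, up to $o(1)$ in total variation. Indeed, for such a function the conditioning is a reweighting by the fraction of $|B|$-sets that meet no bid, and this fraction concentrates.

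**The cavity equations —** Let $I_a$ be the set of bids containing item $a$. When the factor graph of bids and items is a tree, dynamic programming gives the zero temperature equations of Ref. [3]:
$$u_{a\to i}=\max\Big(0,\max_{j\in I_a\setminus i}h_{j\to a}\Big),\qquad h_{i\to a}=\nu_i-\sum_{b\in A_i\setminus a}u_{b\to i},\qquad H_i=h_{i\to a}-u_{a\to i}.\tag{2}$$

Given a law $Q$ on $[0,\infty)$, let $\theta=u_1+\dots+u_\ell$, where $\ell$ is Poisson with mean $z$ and the $u_b$ are independent with law $Q$. Let $\nu$ be the price of a bundle of size $\ell$, and put $H=\nu-\theta$. Define $h$ and $\tilde h$ in the same way, using the price of a bundle of size $\ell+1$ and $\ell+2$ respectively. Their densities $\rho$ and $\tilde\rho$ are continuous and positive on $(0,\infty)$.

Let $\mathcal TQ$ be the law on $[0,\infty)$ with distribution function $\exp[-\lambda\mathbb P(h>s)]$. In terms of $g(s)=Q([0,s])$, the RS equation $Q=\mathcal TQ$ reads
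$$g(s)=\exp[-\lambda\,\mathbb P(h>s)],\qquad s\ge0.\tag{3}$$
Any solution $g$ is continuous on $[0,\infty)$, satisfies $g\ge e^{-\lambda}$, and has $\ln g$ integrable.

**Lemma 1.** *Eq. (3) has exactly one solution.*

*Proof.* The weakly continuous map $\mathcal T$ takes values in the compact convex set of laws stochastically dominated by $\mathcal T\delta_0$. A solution exists by Schauder's theorem.

For a solution with quantile function $u(\cdot)$, write $u_b=u(\xi_b)$ with independent uniform $\xi_b\in[0,1]$. Singling out one item of the bundle and using (3) gives, for integrable $\chi$,
$$\frac1\alpha\,\mathbb E\Big[\mathbf 1_{\nu>\theta}\sum_{b\le\ell}\chi(\xi_b)\Big]=-\int_0^1\chi(\xi)\ln\max\{\xi,g(0)\}\,d\xi.\tag{4}$$
Take two solutions with $g(0)\le\bar g(0)$, and build $\theta$ and $\bar\theta$ from the same $\xi_b$. With $\chi=u-\bar u$ we get
$$\frac1\alpha\,\mathbb E\big[(\mathbf 1_{\nu>\bar\theta}-\mathbf 1_{\nu>\theta})(\theta-\bar\theta)\big]=\int_0^1(u-\bar u)\ln\frac{\max\{\xi,g(0)\}}{\max\{\xi,\bar g(0)\}}\,d\xi .$$
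The variable averaged on the left is non-negative. The logarithm on the right is non-positive, and it vanishes unless $\xi<\bar g(0)$, where $\bar u=0$. Both sides are therefore zero. Since $p_1>0$, the term $\ell=1$ on the left forces $u=\bar u$ almost everywhere. ∎

From now on $Q$ is this solution. The RS predictions for $V/M$ and $R/M$ are
$$v_*=\frac1\alpha\mathbb E[\theta;\nu>\theta]=\int_0^\infty(1-g+g\ln g)\,ds,\qquad r_*=\frac1\alpha\mathbb E[\nu;\nu>\theta]=v_*+\frac1\alpha\mathbb E(\nu-\theta)^+.\tag{5}$$
The integral formula follows from (4) with $\chi=u$. Its integrand is the probability that at least two of the fields arriving at an item exceed $s$. In the RS picture, each item thus holds its own second-price auction.

Linearizing (3) gives, up to sign and conjugation, the operator on $L^2(0,\infty)$ with kernel
$$K(s,t)=\lambda z\,\sqrt{g(s)g(t)}\;\tilde\rho(s+t).\tag{6}$$
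Its norm $\Lambda$ is the stability parameter. The Schur test gives $\Lambda\le\lambda z$.

**Theorem.** *Assume (P).*

*If $\Lambda\le1$, then $R/M\to r_*$ and $V/M\to v_*$ in $L^2$.*

*If $\Lambda>1$, there is $\gamma>0$ such that, for all large $M$,*
$$\mathbb ER\le(r_*-\gamma)M,\qquad \operatorname{Var}V\ge\gamma M^2,$$
*and each of the events $V(G+\omega)\ge V(G)+\gamma M$ and $V(G+\omega)\le V(G)-\gamma M$ has probability at least $\gamma$.*

For disjoint sets of items put $\Delta(A,B)=c_G(A\cup B)-c_G(A)-c_G(B)$. We shall show that, along any sequence $M\to\infty$, the following are equivalent:

- **(a)** $\Lambda\le1$.
- **(b)** $\mathbb ER/M\to r_*$.
- **(c)** $\Delta(A,B)\to0$ in probability for all fixed disjoint $A,B$.
- **(d)** $\operatorname{Var}V=o(M^2)$.
- **(e)** $\mathbb E|V(G+\omega)-V(G)|=o(M)$.

The implication (d)⇒(e) follows from (F1) and the $L^2$ bound. We prove (a)⇒(b), (b)⇒(c), (e)⇒(c), (c)⇒(d) and (c)⇒(a), in this order.

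**The optimal value —** We show that $r_*$ is always an upper bound, and that it is attained when $\Lambda\le1$.

*(i) Merging two markets —* Consider a list $\mathcal L$ of bids, each specified by a number of *slots* and a price. Place all slots independently and uniformly on $m$ items. Call a set of bids feasible if no item receives two of their slots, and let $f(\mathcal L,m)$ be the expected optimum.

**Lemma 2.** *If all prices lie in $[0,L]$, then*
$$f(\mathcal L_1,m)+f(\mathcal L_2,m)\le f(\mathcal L_1\cup\mathcal L_2,2m)+O(Lm^{2/3}),$$
*with an absolute implied constant.*

The random walk in the proof is that of Salez [10]. To make it applicable we cut each item in two, which turns a many-body constraint into a pair constraint.

*Proof.* For $\sigma=1,2$, place the slots of $\mathcal L_\sigma$ uniformly on $2m$ *cells* of colour $\sigma$. A partial matching of the cells defines an auction whose items are the matched pairs and the unmatched cells. Let $W(n_1,n_2,n)$ be the expected optimum for a uniform matching with $n_\sigma$ pairs of colour $\sigma$ and $n$ mixed pairs. Then
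$$W(m,m,0)=f(\mathcal L_1,m)+f(\mathcal L_2,m),\qquad W(0,0,2m)=f(\mathcal L_1\cup\mathcal L_2,2m).$$

Matching two unmatched cells $a,b$ requires one of them to stay unsold. It lowers the optimum by exactly $\min\{c(a),c(b)\}$, where $c(a)\in[0,L]$ is the cost of withholding $a$. Let $\phi_\sigma(s)$ be the fraction of unmatched cells of colour $\sigma$ whose cost exceeds $s$, and suppose each colour has at least $k\ge2$ unmatched cells. The mean loss is $\int\phi_1\phi_2$ for a mixed pair, and at least $\int\phi_\sigma^2-L/k$ for a pair of colour $\sigma$. Since $2\phi_1\phi_2\le\phi_1^2+\phi_2^2$,
$$W(n_1,n_2,n+1)\ge\tfrac12W(n_1+1,n_2,n)+\tfrac12W(n_1,n_2+1,n)-L/k.\tag{7}$$

Take $k=\lceil m^{2/3}\rceil$ and start from $(0,0,2m-2k)$, where $W\le W(0,0,2m)+2kL$. Convert the mixed pairs one at a time into pairs of a colour chosen by a fair coin. Stop when $n=0$ or $|n_1-n_2|=k$. Inequality (7) applies at every step.

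If the walk reaches $n=0$, then $n_1,n_2\le m$, so its final value is at least $W(m,m,0)$. By Kolmogorov's inequality it stops earlier with probability at most $2m/k^2$, and any two values of $W$ differ by at most $2mL$. The total error is at most $2kL+2mL/k+4m^2L/k^2$. ∎

*(ii) The upper bound —* We now merge the auction into a much larger market of single-item bids.

**Lemma 3.** *Keep $Q$, $\theta$ and $v_*$ fixed, but give the prices $\nu$ of the auction any law obeying the moment bound in (P). Then*
$$\limsup\ \mathbb ER/M\le v_*+\alpha^{-1}\mathbb E(\nu-\theta)^+.$$

*Proof.* Capping all prices at $L=M^{1/4}$ and placing slots independently changes each expectation below by $o(M)$. Lemma 2 therefore applies with error $o(M)$.

A *reference auction* on $m$ items has a Poisson number, of mean $\lambda m$, of single-item bids. Their prices are independent copies of $h^+$, with $h$ as in (3). Its expected optimum is $m\int(1-g)$.

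Fix a power of two $j$, and merge $G$ successively with reference auctions on $M,2M,\dots,jM/2$ items. The result has $jM$ items. The highest reference prices $y_a$ on these items are independent, with distribution function $g^{1-1/j}$. The optimum of the merged auction is at most
$$\sum_ay_a+\sum_{i\in G}\Big(\nu_i-\sum_{a\in A_i}y_a\Big)^+.$$
Subtracting the values of the reference auctions, we obtain
$$\limsup\frac{\mathbb ER}M\le\int_0^\infty\big[1-g-j(g^{1-1/j}-g)\big]ds+\frac1\alpha\mathbb E\Big(\nu-\sum_{b\le\ell}y_b\Big)^+.$$
The quantity $j(g^{1-1/j}-g)$ lies between $0$ and $-\ln g$, and tends to $-g\ln g$ as $j\to\infty$. Dominated convergence finishes the proof. ∎

*(iii) An algorithm, and (a)⇒(b) —* The contraction below is a bivariate uniqueness argument in the sense of Aldous and Bandyopadhyay [15]. Criteria of this kind are known for tree recursions with finitely many states [16].

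Fix $\epsilon>0$. Start from independent messages $u^0_{a\to i}$ with law $Q$, and declare each item *frozen* independently with probability $\epsilon$. In round $n$, compute $h^n$ from $u^n$ and then $u^{n+1}$ from $h^n$ by (2), except that frozen items keep their initial messages. For fixed $n$ and $M\to\infty$ we may analyse this on the Poisson tree, where every $u^n_{a\to i}$ has law $Q$.

Let $d_n(s)$ be the probability that exactly one of $u^n_{a\to i}$ and $u^{n+1}_{a\to i}$ exceeds $s$. We claim that
$$d_{n+1}(s)\le(1-\epsilon)\lambda z\,g(s)\int_0^\infty\tilde\rho(s+t)\,d_n(t)\,dt.\tag{8}$$
At an unfrozen item, switch the inputs $u^n_{b\to j}$ to $u^{n+1}_{b\to j}$ one at a time. At each switch the other inputs are independent with law $Q$. The output can cross $s$ only if two things happen. First, the fields of all incoming bids other than $j$ are at most $s$. Second, $\tilde h-s$ lies between the old and new input, where $\tilde h$ is $\nu_j$ minus the other inputs of $j$. Summing over $j$ and $b$ by the Mecke formula gives (8).

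Now $d_0\le2(1-g)$ belongs to $L^2$. If $\Lambda\le1$, then (8) shows that $\|d_n/\sqrt g\|_2$ decreases geometrically. Hence $u^{n+1}-u^n\to0$ and $h^{n+1}-h^n\to0$ in probability.

Accept bid $i$ if $\nu_i>\sum_{a\in A_i}u^n_{a\to i}$. The accepted bids have expected total price $(r_*+o(1))M$. If two accepted bids $i,j$ share an unfrozen item $a$, then
$$h^n_{i\to a}>h^{n-1}_{j\to a}\quad\text{and}\quad h^n_{j\to a}>h^{n-1}_{i\to a}.$$
The probability of this tends to zero with $n$, because $h^n_{i\to a}$ and $h^n_{j\to a}$ are independent with the fixed density $\rho$.

Discard every accepted bid that contains a frozen item or meets another accepted bid. A given bid is discarded with probability at most $z\epsilon+o_n(1)$. By Cauchy–Schwarz, the value lost per item vanishes as $n\to\infty$ and then $\epsilon\to0$. Together with Lemma 3, this proves (b). It also shows that, for $\Lambda\le1$, a bounded number of rounds of message passing comes arbitrarily close to the optimum per item.

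**Additivity of costs —** To prove (c), it is enough to show that one of $\Delta^+$ and $\Delta^-$ tends to zero in probability. Indeed,
$$\Delta(A,B)=c_{G\setminus B}(A)-c_G(A).$$
Applying (F2) to the average cost of all sets of size $|A|$ gives $\mathbb E\Delta\to0$, and $\Delta$ is bounded in $L^2$.

*(i) From the optimal value: (b)⇒(c) —* Fix $\ell\ge1$ and a compact interval $J\subset(0,\infty)$. Add $\delta$, small and of either sign, to the price of every bid of size $\ell$ whose price lies in $J$. The new optimum is at least $R+\delta X$, where $X$ counts the original winners of this kind.

The bound of Lemma 3 is differentiable at $\delta=0$, and by (b) it is attained there. So $\mathbb EX/M$ converges to its derivative. By the Mecke formula this says
$$\int_Jp_\ell(w)\,\mathbb P\big(c_G(\{1,\dots,\ell\})<w\big)\,dw\ \longrightarrow\ \int_Jp_\ell(w)\,\mathbb P(u_1+\dots+u_\ell<w)\,dw .$$
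Since $J$ is arbitrary and $p_\ell>0$,
$$c_G(\{1,\dots,\ell\})\to u_1+\dots+u_\ell\quad\text{in law}.\tag{9}$$

Let $A$ be a random bundle, let $\nu$ have density $p_{|A|+1}$, and put
$$\psi(G)=\mathbb P\big(\nu>1+c_G(A)\mid G\big).$$
By (9), $\mathbb E\psi\to\mathbb P(h>1)$. With $G'=G\setminus\{1\}$ we have the exact relation
$$c_G(\{1\})=\max\Big(0,\max_{j\in I_1}[\nu_j-c_{G'}(A_j)]\Big).$$
The bids in $I_1$ form a Poisson process independent of $G'$. Using (F2), we find
$$\mathbb P(c_G(\{1\})\le1)=\mathbb E\,e^{-\lambda\psi(G)}+o(1).$$
By (9) and (3), the left side tends to $e^{-\lambda\mathbb P(h>1)}$. Jensen's inequality is thus asymptotically an equality, and $\psi(G)$ converges in probability to a constant. By (F1),
$$\mathbb E|\psi(G+\omega)-\psi(G)|\to0.\tag{10}$$

Let $\omega$ have bundle $B$ and margin $m=\nu_\omega-c_G(B)$. If $m<0$, adding $\omega$ leaves $R$ unchanged and can only lower costs. For $A$ disjoint from $B$, the drop is
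$$c_G(A)-c_{G+\omega}(A)=(m-\Delta(A,B))^+.$$
Fix the sizes of $A$ and $B$, and consider the event that $\Delta(A,B)<-2\epsilon$ and $c_G(A),c_G(B)\le L$. On this event $c_G(B)>2\epsilon$, because $c_G(A\cup B)\ge c_G(A)$. By (P), the conditional probability that $-\epsilon<m<0$ is bounded below. The cost of $A$ then drops by at least $\epsilon$, and the price $\nu$ in the definition of $\psi$ falls between the old and new thresholds with probability bounded below.

So $\mathbb E[\psi(G+\omega)-\psi(G);\,m<0]$ is at least a constant times the probability of our event. By (10) that probability vanishes. As $\epsilon$ and $L$ are arbitrary, $\Delta^-\to0$.

*(ii) From the payments: (e)⇒(c) —* If $\omega$ loses in $G+\omega$, then (1) gives
$$V(G+\omega)-V(G)=\sum_{i\in G}\,[R(G-i+\omega)-R(G-i)],$$
a sum of non-negative terms. Let $\omega'$ be a second extra bid, with bundle $A$ and margin $m'=\nu_{\omega'}-c_G(A)$. The Mecke formula yields
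$$\mathbb E|V(G+\omega)-V(G)|\ge N\,\mathbb E\big[m^+;\ \omega\text{ loses in }G+\omega+\omega'\big].\tag{11}$$
For disjoint bundles,
$$R(G+\omega+\omega')-R(G)=\max\{0,\ m,\ m',\ m+m'-\Delta(A,B)\}.$$
Hence $\omega$ loses whenever $\Delta(A,B)>2\epsilon$ and $\epsilon<m<2\epsilon<m'$. For fixed bundle sizes and costs at most $L$, the conditions on $m$ and $m'$ have conditional probability bounded below, by (P). Thus (e) and (11) force $\Delta^+\to0$.

*(iii) The local fields: (c)⇒(d) —* The *RS tree* is the Poisson tree rooted at a bid, equipped with messages satisfying (2), such that the messages $u$ sent towards the root from any fixed depth are independent with law $Q$ and independent of the tree above. Eq. (3) makes this prescription consistent. The next lemma is a zero temperature counterpart of a result of Coja-Oghlan and Perkins [17].

**Lemma 4.** *Assume (c). The neighbourhoods of any fixed number of extra bids, marked with their prices and their true fields $H_i$, converge in law to independent RS trees.*

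*Proof.* Explore the factor graph to a fixed depth from finitely many items or extra bids. The explored part converges to a forest of Poisson trees. Let $B$ be the set of items whose bids have all been revealed, and call the other discovered items the boundary. Given the exploration, the unrevealed instance $G'$ has the law of $G\setminus B$. The optimum of the whole instance is
$$R(G')+\max_Y\Big[\sum_{i\in Y}\nu_i-c_{G'}(\partial Y)\Big],\tag{12}$$
where $Y$ ranges over disjoint families of revealed bids and $\partial Y$ is the set of boundary items they use. The same formula holds if a revealed bid is forced or forbidden.

By (c) and (F2), $c_{G'}$ is additive on the boundary, up to an error that vanishes in probability. The fields in the explored part are therefore given, up to such an error, by (2) with boundary messages $c_{G'}(\{a\})$. By exchangeability, these messages are asymptotically independent samples from the empirical law
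$$Q_{G'}=\frac1M\sum_a\delta_{c_{G'}(\{a\})}.$$

It remains to identify this law. Withhold one further, uniformly chosen item in (12). Additivity shows that its cost is asymptotically the same in $G'$ and in the whole instance. Hence the weak distance between $Q_{G'}$ and $Q_G$ tends to zero in probability.

Now explore only the bids containing item $1$. For bounded continuous functions $\phi$ and $\Psi$,
$$\mathbb E\Big[\Psi(Q_G)\int\phi\,dQ_G\Big]=\mathbb E\big[\Psi(Q_G)\,\phi(c_G(\{1\}))\big]=\mathbb E\Big[\Psi(Q_G)\int\phi\,d(\mathcal TQ_G)\Big]+o(1).$$
The random laws $Q_G$ are tight. Taking $\Psi(\mu)=\int\phi\,d(\mu-\mathcal T\mu)$ shows that every limit point is almost surely a fixed point of $\mathcal T$. By Lemma 1 it equals $Q$. ∎

Apply the Mecke formula with one and with two extra bids. Payments are bounded by prices, so Lemma 4 gives $\mathbb EV/M\to v_*$ and $\mathbb EV^2/M^2\to v_*^2$. Thus $V/M\to v_*$ in $L^2$, which proves (d).

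The same computation gives a law of large numbers for the sum over bids of any local function of the marked graph that is bounded by the bundle size and almost surely continuous on the RS tree.

**The unstable phase —** We prove (c)⇒(a). Suppose that (c) holds and $\Lambda>1$. We show that the bids with nearly equal $|H_i|$ then form a small subgraph which is too dense to occur in a random graph.

*(i) Propagation of $|H|$ —* Put $J=[\epsilon,1/\epsilon]$, and consider on $J\times J$ the kernel
$$\lambda z\sqrt{g(s-\epsilon)g(t-\epsilon)}\,\tilde\rho(s+t).$$
It increases to (6) as $\epsilon\downarrow0$, so we can fix $\epsilon$ such that its norm $\Lambda_\epsilon$ exceeds $1$. The kernel is symmetric, continuous and strictly positive. By Jentzsch's theorem, $\Lambda_\epsilon$ is an eigenvalue with a continuous, strictly positive eigenfunction $\varphi$.

In the RS tree, let $h_k$ be the message from bid $k$ to its parent item $b$, and let $j$ be the parent of $b$. Call $k$ a *successor* of $j$ if $h_k\in J$ and $h_k\ge h_{k'}+\epsilon$ for every sibling $k'$ of $k$. This is akin to the tree of reasonable moves in Ref. [5].

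For a successor we have $u_{b\to j}=h_k$, and so $h_{j\to b}=H_j+h_k$. If $|H_j|\le\epsilon$, this is at least $0$ and at least every $h_{k'}$. Hence $u_{b\to k}=H_j+h_k$, that is,
$$H_k=-H_j.\tag{13}$$

Successors form a multitype branching process with types $h_k\in J$. By the Mecke formula, its mean kernel is
$$\lambda z\,\tilde\rho(s+t)\,g(t-\epsilon)\,\rho(t)/\rho(s).$$
This kernel is bounded. It has the eigenfunction $\chi(t)=\varphi(t)/[\rho(t)\sqrt{g(t-\epsilon)}]$, which is bounded above and below on $J$, with eigenvalue $\Lambda_\epsilon$.

Start from one unconditioned non-root bid, retained if its message lies in $J$. Then $Z_n=\Lambda_\epsilon^{-n}\sum\chi(h_k)$, summed over generation $n$, is a martingale of positive mean. The intensity of types in generation $n$ is at most $C\Lambda_\epsilon^n\rho$. The number of successors of a bid is at most its bundle size, which has a finite second moment. Therefore $\mathbb E(Z_{n+1}-Z_n)^2\le C'\Lambda_\epsilon^{-n}$. The martingale converges in $L^2$, so the process survives with positive probability.

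Consider the event that the root has exactly three items, each wanted by exactly one further bid, that these three bids have messages in $J$ and infinite lines of successors, and that the root has $|H|\le\epsilon$. It has probability $\kappa>0$, by independence and because $p_3>0$. On this event, (13) gives three rays from the root along which $|H|$ is constant.

*(ii) Small subgraphs are sparse —* Put $\eta=\kappa/(4z)$. There is $\delta>0$ such that, with high probability, every subgraph of the factor graph with $e\le\delta N$ edges has at least $(1-\eta)e$ vertices. Indeed, given at most $2N$ bids, the expected number of $n$-vertex sets spanning at least $(1+\eta)n$ edges is at most $[C(n/N)^\eta]^n$. For small $\delta$, the sum over $n\le\delta N$ is $o(1)$.

The field of a non-empty bid has no atoms. We may therefore cut $[0,\infty)$ into finitely many intervals $I$ with $\mathbb E[\ell;\,|H|\in I]<\delta$. In the RS tree, let $\Gamma_I$ be the union of the doubly infinite paths all of whose bids have $|H|\in I$. Let $D_I$ be the degree of the root in $\Gamma_I$, and put $e_I=\mathbb ED_I$. Then
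$$e_I<\delta,\qquad\sum_Ie_I\le z,\qquad\sum_I\mathbb P(D_I\ge3)\ge\kappa .$$
So some interval satisfies $\mathbb P(D_I\ge3)\ge4\eta e_I>0$.

Let $n_I$ be the mean number of vertices of $\Gamma_I$ per bid, each item being shared equally among its edges in $\Gamma_I$. All vertices of $\Gamma_I$ have degree at least two. Hence
$$n_I\le\mathbb P(D_I>0)+\tfrac12e_I\le e_I-\tfrac12\mathbb P(D_I\ge3)\le(1-2\eta)e_I .$$

To return to the finite graph, let $\Gamma_I^r$ consist of the middle edges of the paths of length $2r+1$ whose bids all have $|H|\in I$. On the tree, $\Gamma^r_I$ decreases to $\Gamma_I$ as $r\to\infty$. For fixed $r$, its numbers of edges and vertices in $G$ obey the law of large numbers noted after Lemma 4. For large $r$, with high probability it has fewer than $\delta N$ edges, and fewer than $1-\eta$ times as many vertices. This contradiction proves (c)⇒(a).

*(iii) Proof of the theorem —* If $\Lambda\le1$, then (b) and (c) hold. The first, with $\operatorname{Var}R=O(M)$, gives $R/M\to r_*$ in $L^2$. The second gives $V/M\to v_*$ in $L^2$.

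If $\Lambda>1$, then (b), (d) and (e) fail along every subsequence. With Lemma 3, this gives the bounds on $\mathbb ER$ and $\operatorname{Var}V$. The variable $U=[V(G+\omega)-V(G)]/M$ is bounded in $L^2$, and $\mathbb E|U|$ stays away from zero, while $\mathbb EU\to0$ by (F1). So both $\mathbb EU^+$ and $\mathbb EU^-$ stay away from zero. The Paley–Zygmund inequality gives the last assertion. ∎

**Two price ensembles —** Both phases occur for simple prices satisfying (P).

*(i) Exponential prices —* Let $p_\ell(\nu)=e^{-\nu}$. Then $\mathbb P(h>s)=e^{-s}\,\mathbb Ee^{-\theta}$ for $s\ge0$. Eq. (3) gives $g(s)=\exp(-xe^{-s})$, where $x$ is the unique positive solution of
$$x=\lambda\exp\big[-z(x-1+e^{-x})/x\big].\tag{14}$$
The kernel (6) has rank one. With $w(x)=1-(1+x)e^{-x}$ we find
$$\Lambda=\frac{z\,w(x)}x,\qquad v_*=\int_0^x\frac{w(y)}y\,dy .$$
The line $\Lambda=1$ is therefore
$$z=\frac x{w(x)},\qquad\alpha=\frac1{w(x)}\exp\Big[-\frac{x-1+e^{-x}}{w(x)}\Big],\qquad x>0.\tag{15}$$
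The ratio in the exponent is the mean of $n-1$ under the weights $x^n/n!$, $n\ge2$, so it increases with $x$. Thus $\alpha$ decreases strictly from $\infty$ to $0$ along the line, and each $\alpha$ has exactly one critical value $z_c(\alpha)$.

For small $z$ we have $\Lambda\le\lambda z<1$. As $z\to\infty$, Eq. (14) gives $x\to0$ and $zx\ge\lambda z\,e^{-zx/2}$, so $\Lambda\sim zx/2\to\infty$. Hence the Vickrey revenue self-averages if and only if $z\le z_c(\alpha)$. Numerically, $z_c(1)\approx3.8$.

*(ii) Noisy linear prices —* Let each item in a bundle add an independent exponential amount of mean one to its price. This is a continuous version of the linear prices of Ref. [3]. The RS solution is exact for $z^2\le\alpha$, since $\Lambda\le\lambda z$. We show that, at fixed $\alpha$, $\Lambda>1$ for all large $z$.

First, for large $z$, with high probability no allocation sells more than $M/8$ items. Bids of size at most $z/2$ cover a negligible fraction of the items, so such an allocation would contain at most $2M/z$ bids covering at least $M/10$ items. There are $e^{O(M\ln z/z)}$ such families. Given the bundle sizes, each is disjoint with probability at most $\exp(-\sum_{i<j}\ell_i\ell_j/M)\le e^{-M/200+O(1)}$. A union bound proves the claim.

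Suppose now that $\Lambda\le1$. An item of positive cost is sold, so (9) gives $g(0)\ge7/8$. Testing (6) on the indicator of $[0,3m]$ gives $\lambda z\,\mathbb P(m\le\tilde h\le3m)\le4$. Since $\tilde h$ is distributed as $h$ plus an independent exponential,
$$z\,Q([m,2m])\le\lambda z\,\mathbb P(m\le h\le2m)\le8\qquad(m\ge1).\tag{16}$$

The terms of $\theta$ form a Poisson process of intensity $zQ$. Let $m$ be the power of two in $(z/256,z/128]$. The terms below $m$ have expected sum at most $z/8+16m\le z/4$. The expected number of larger terms is bounded uniformly in $z$, by (16) and because $\lambda z\,\mathbb P(h>4z)\to0$. So $\mathbb P(\theta\le z/2)$ stays away from zero.

The price divided by $z$ tends to one in probability. Hence $\mathbb P(z/4\le h\le2z)$ also stays away from zero. But (16) bounds it by $24/(\lambda z)$, a contradiction for large $z$.

In summary, under (P) the single number $\Lambda$ decides whether the RS optimum is exact, whether the Vickrey revenue is predictable, and whether one bid can move that revenue extensively. The theorem does not cover price laws with atoms, such as the exactly constant and exactly linear prices of Ref. [3], and the merging argument uses the Poisson distribution of item degrees. The limiting law of $V/M$ for $\Lambda>1$ also remains open.
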